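\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of the long-time zero-error capacity formulas\\
for finite-dimensional Markovian dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

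\begin{document}
\maketitle

\begin{abstract}
Suppose that the same quantum channel acts on a $d$-dimensional memory at every time step. Singh, Rahaman and Datta showed that the one-shot zero-error classical and quantum capacities of the memory become constant within $d^2$ steps, with final values $\log\sum_k d_k$ and $\log\max_k d_k$, where the $d_k$ are the block sizes of the peripheral space of the channel. We give a short, self-contained proof by linear algebra and compactness. Both upper bounds come from one count: at most $d_k$ perfectly distinguishable inputs can reach the $k$th block, and every quantum code has an orthonormal basis whose members all reach a common block. No entropies, operator systems or error-correction theorems are used. We also recover their characterization of the dynamics that eventually lose all zero-error capacity and their bounds on the time this takes, and we show that the quadratic order of this time is optimal for quantum information too.
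\end{abstract}

\section{Introduction}

A quantum memory is never fully isolated from its environment. If the environment keeps no record of earlier interactions and the noise does not vary in time, each time step applies the same quantum channel $\Phi:\cL(\cH)\to\cL(\cH)$, that is, the same completely positive trace-preserving linear map. The evolution is then the discrete-time quantum Markov semigroup (dQMS) $\{\Phi^n\}_{n\in\mathbb N}$. We ask how much information can be read back with certainty at time $n$. Throughout, $d=\dim\cH$ is finite and at least $2$.

A \emph{classical code} for a channel $\Psi$ on $\cL(\cH)$ is a list of states $\sigma_1,\dots,\sigma_M$ such that
\[
\forall m\neq m':\quad \Psi(\sigma_m)\perp\Psi(\sigma_{m'}),
\]
where $\perp$ denotes orthogonality of supports. A \emph{quantum code} is a non-zero subspace $\cC\subseteq\cH$ for which some channel $\cR$ satisfies $\cR\circ\Psi(\sigma)=\sigma$ for every state $\sigma$ supported in $\cC$. The \emph{one-shot zero-error capacities} $C_0^{(1)}(\Psi)$ and $Q_0^{(1)}(\Psi)$ are the largest possible values of $\log M$ and $\log\dim\cC$, respectively.

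\subsection{Main results}

Singh, Rahaman and Datta \cite{SRD} answered three questions about these capacities.
\begin{itemize}
\item For which $\Phi$ does $C_0^{(1)}(\Phi^n)$ (resp.\ $Q_0^{(1)}(\Phi^n)$) vanish for some $n\geq1$? Such a dQMS is called \emph{eventually c-scrambling} (resp.\ \emph{q-scrambling}).
\item How large can the first such $n$ be? It is called the \emph{scrambling time} $c(\Phi)$ (resp.\ $q(\Phi)$).
\item For a general $\Phi$, how much information survives forever?
\end{itemize}
Our purpose is to prove their answers more simply. The three theorems below contain all of \cite[Theorems 1.1--1.5]{SRD}.

\begin{theorem}\label{thm:char}
A finite-dimensional dQMS $\{\Phi^n\}_{n\in\mathbb N}$ is
\begin{itemize}
\item eventually c-scrambling exactly when it is \emph{mixing}, meaning that there is a state $\rho$ with $\Phi^n(X)\to\Tr(X)\rho$ for all $X$;
\item eventually q-scrambling exactly when it is \emph{asymptotically entanglement breaking}, meaning that every limit point of the sequence $(\Phi^n)_n$ is entanglement breaking.
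\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:time}
Let $d\geq2$. An eventually q-scrambling dQMS in dimension $d$ has $q(\Phi)\leq d^2-1$, and an eventually c-scrambling one has $q(\Phi)\leq c(\Phi)\leq d^2-1$. Some channel in dimension $d$ has $c(\Phi)=\lceil (d^2-2d+2)/2\rceil$.
\end{theorem}

Apart from the example, both results are consequences of a formula for the capacities. It is stated in terms of the \emph{peripheral space} $\chi(\Phi)$, the span of the eigenoperators of $\Phi$ whose eigenvalues have modulus one. It is well known \cite[Theorem 6.16]{Wolf} that, for a suitable orthogonal decomposition of $\cH$ and positive definite states $\rho_k$ on $\cH_{k,2}$,
\begin{equation}\label{eq:blocks}
\cH=\cH_0\oplus\bigoplus_{k=1}^K\cH_{k,1}\otimes\cH_{k,2},
\qquad
\chi(\Phi)=0\oplus\bigoplus_{k=1}^K\cL(\cH_{k,1})\otimes\rho_k .
\end{equation}
This defines the \emph{block sizes} $d_k:=\dim\cH_{k,1}$. The main theorem is the following.

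\begin{theorem}\label{thm:main}
Let $\Phi$ be any channel on a system of finite dimension $d\geq2$, with block sizes $d_1,\dots,d_K$. For every $n\geq1$,
\[
C_0^{(1)}(\Phi^n)\geq\log\sum_{k}d_k,
\qquad
Q_0^{(1)}(\Phi^n)\geq\log\max_k d_k ,
\]
and both inequalities are equalities for $n\geq d^2-1$.
\end{theorem}

\subsection{Proof ideas}

Let $\cP$ be the channel that projects onto $\chi(\Phi)$, and say that a state \emph{reaches} block $k$ if its image under $\cP$ has a non-zero $k$th block. Two inputs whose outputs are still orthogonal at time $d^2-1$ have orthogonal images under $\cP$. Hence, from that time on,
\begin{center}
\emph{at most $d_k$ members of a classical code reach block $k$.}
\end{center}
Summing over $k$ gives the classical upper bound. Our main observation is that the same count, without the sum, gives the quantum one. Every orthonormal basis of a quantum code is a classical code, and a Fourier transform produces a basis whose members all reach the same block. For the lower bounds, one operator inequality shows that $\cP$ leaves the first factor of a product vector in $\cH_{k,1}\otimes\cH_{k,2}$ intact. This supplies both kinds of code at once. The proof is in Appendices \ref{sec:late} and \ref{sec:codes}, after two standard lemmas proved in Appendix \ref{sec:prelim}.

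Earlier proofs need further tools, mostly for the quantum formula.
\begin{itemize}
\item In \cite{SRD}, the capacities are first translated into independence numbers of operator systems. The quantum upper bound then uses the relative entropy criterion for correctability, a convergence theorem for the relative entropy, the description of correctable codes by $*$-homomorphisms, and the classification of those homomorphisms. The quantum lower bound uses operator quantum error correction.
\item Fawzi, Rahaman and Taheri \cite{FRT} found the limits as $n\to\infty$ independently. They work with the fidelities of approximate codes, which they transfer to $\cP$ by continuity in the diamond norm. Singh and Datta \cite{SD24} use converse bounds based on the max-relative entropy, and point out that the classical limit also appears in work of Guan, Feng and Ying \cite{GFY}. These methods cover non-zero error, but do not by themselves give equality at time $d^2$.
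\item Singh and Datta \cite{SD25}, and Salzmann and Singh \cite{SS}, obtain finite-time results by identifying the operator system of $\Phi^n$ with a $*$-algebra up to homomorphisms of non-commutative graphs. This also yields additivity and a description of hybrid classical-quantum codes.
\end{itemize}
We use none of these tools. We also do not need the theorem that $\Phi$ acts on the blocks by a permutation and unitaries, on which the lower bounds of \cite{SRD,FRT,SD24} rely, or an explicit formula for $\cP$.

Several ingredients are not ours. Transporting codes by a limit of the dynamics goes back at least to Blume-Kohout, Ng, Poulin and Viola \cite{BNPV}. The classical upper bound is, in substance, argued as in \cite{SRD}. Lemma \ref{lem:late} is the dimension count behind the operator system chain of \cite{SRD}, written as the shortest-word argument familiar from weighted automata \cite{Sch,Tzeng}. That quantum codes preserve orthogonality is the easy part of the Knill--Laflamme theory \cite{KL}.

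\subsection{Auxiliary results}

\begin{itemize}
\item The authors of \cite{SRD} expected quadratic growth to be optimal for the quantum scrambling time as well. Proposition \ref{prop:quantum} confirms this: for every even $d\geq4$, some channel has $q(\Phi)=d^2/4-d/2+1$.
\item The decomposition \eqref{eq:blocks} is part of the statement of Theorem \ref{thm:main}. So that no work is left inside a citation, Appendix \ref{sec:blocks} recalls a short proof of its existence.
\end{itemize}

\section{Discussion and Outlook}

The long-time zero-error capacities of a finite-dimensional dQMS can be found by asking only which inputs stay orthogonal. This also explains the shape of the two formulas. Classical codewords may be spread over different blocks, which gives a sum. A quantum code is closed under superposition, so an entire basis can be made to compete for one block, which gives a maximum.

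The argument depends on exact orthogonality, and it does not replace the estimates for non-zero error in \cite{FRT,SD24}. It also leaves the best constants in the scrambling times undetermined. To leading order, the results here place the largest finite value of $c(\Phi)$ between $d^2/2$ and $d^2$, and, for even $d$, that of $q(\Phi)$ between $d^2/4$ and $d^2$.

\appendix

\section{Preliminaries}\label{sec:prelim}

Every channel has a Kraus form $\Psi(X)=\sum_iL_iXL_i^*$ with $\sum_iL_i^*L_i=\one$, and the channels on $\cL(\cH)$ form a compact set. For positive semi-definite $A$ and $B$, the relation $A\perp B$ is equivalent to $\Tr(AB)=0$. A unit vector is identified with its pure state when convenient.

\subsection{Orthogonality of outputs}

If $A=\sum_a\proj{a}$ and $B=\sum_b\proj{b}$ for finite families of vectors, then
\begin{equation}\label{eq:overlap}
\Tr[\Psi(A)\Psi(B)]=\sum_{a,b,i,j}|\langle L_jb,L_ia\rangle|^2 .
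\end{equation}

\begin{lemma}\label{lem:orth}
Let $\Psi$ be a channel and $A,B\geq0$. If $\Psi(A)\perp\Psi(B)$, then $A\perp B$. Consequently, every orthonormal basis of a quantum code is a classical code for the same channel.
\end{lemma}

\begin{proof}
If \eqref{eq:overlap} vanishes, then $\langle b,a\rangle=\sum_i\langle L_ib,L_ia\rangle=0$ for all $a,b$. For the second claim, apply the first to the recovery channel, which sends the outputs of the basis vectors to orthogonal states.
\end{proof}

\subsection{The peripheral projection}

The following is standard; compare \cite[Proposition 6.3]{Wolf}.

\begin{lemma}\label{lem:P}
For every channel $\Phi$ on $\cL(\cH)$ there is a channel $\cP=\cP^2$ with range $\chi(\Phi)$ such that
\begin{enumerate}
\item[(a)] $\Phi^n-\Phi^n\circ\cP\to0$, and $\Phi^{n_j}\to\cP$ for some sequence $n_j\to\infty$;
\item[(b)] for every $n$ there is a channel $\cR_n$ with $\cR_n\circ\Phi^n=\cP$.
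\end{enumerate}
\end{lemma}

\begin{proof}
The powers of $\Phi$ are bounded. So its eigenvalues have modulus at most one, and those of modulus one have only trivial Jordan blocks. Thus $\cL(\cH)=\chi(\Phi)\oplus\mathcal N$ with $\Phi^n\to0$ on $\mathcal N$. Let $\cP$ be the projection onto $\chi(\Phi)$ along $\mathcal N$.

Choose a convergent subsequence $\Phi^{m_j}$ whose gaps $n_j=m_{j+1}-m_j$ tend to infinity. For each eigenvalue $\lambda$ of modulus one, $\lambda^{m_j}$ converges, so $\lambda^{n_j}\to1$. Hence $\Phi^{n_j}\to\cP$, and $\cP$ is a channel. For (b), take any limit point $\cR_n$ of $(\Phi^{n_j-n})_j$.
\end{proof}

\section{Main results}

\subsection{Orthogonality at late times}\label{sec:late}

\begin{lemma}\label{lem:late}
Let $A,B\geq0$ and $n\geq d^2-1$. If $\Phi^n(A)\perp\Phi^n(B)$, then $\cP(A)\perp\cP(B)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:P}(a), it suffices to show that $\Phi^\ell(A)\perp\Phi^\ell(B)$ for all $\ell\geq0$. Suppose not, and let $\ell$ be the first time at which this fails. Lemma \ref{lem:orth} gives $\ell>n$, so $\ell\geq d^2$.

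Let $L_i$ be Kraus operators of $\Phi$. By \eqref{eq:overlap} for $\Phi^\ell$, we can choose $a,b$ and indices $i_t,j_t$ so that the operators
\[
X_0=\kb{a}{b},\qquad X_t=L_{i_t}X_{t-1}L_{j_t}^*\quad(1\leq t\leq\ell)
\]
satisfy $\Tr X_\ell\neq0$. There are more than $d^2$ of them, so $X_t=\sum_{s<t}c_sX_s$ for some $t$ and some scalars $c_s$. Apply steps $t+1,\dots,\ell$ of the recursion to this relation and take the trace. This writes $\Tr X_\ell$ as a linear combination of numbers $\langle Vb,Ua\rangle$, where $U$ and $V$ are each a product of $s+\ell-t<\ell$ Kraus operators. All these numbers vanish, by \eqref{eq:overlap} and the minimality of $\ell$. This is a contradiction.
\end{proof}

\subsection{Zero-error classical and quantum codes for a dQMS}\label{sec:codes}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bounds.} For each $k$, fix a unit eigenvector $v_k$ of $\rho_k$, with eigenvalue $r_k>0$. For a unit vector $x\in\cH_{k,1}$, the operator $\proj{x}\otimes\rho_k$ is fixed by $\cP$. Since $\cP$ is positive,
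\[
r_k\,\cP(\proj{x}\otimes\proj{v_k})\leq\cP(\proj{x}\otimes\rho_k)=\proj{x}\otimes\rho_k .
\]
The left side is therefore supported in $x\otimes\cH_{k,2}$, that is,
\begin{equation}\label{eq:product}
\cP(\proj{x}\otimes\proj{v_k})=\proj{x}\otimes\tau_x\quad\text{for some state $\tau_x$ on $\cH_{k,2}$.}
\end{equation}
Letting $x$ run over an orthonormal basis of each $\cH_{k,1}$ gives a classical code of size $\sum_kd_k$ for $\cP$. Moreover, $\cH_{k,1}\otimes v_k$ is a quantum code of dimension $d_k$ for $\cP$. Indeed, let $\Pi$ project onto $\cH_{k,1}\otimes\cH_{k,2}$. By \eqref{eq:product}, the channel that resets the second factor,
\[
Y\mapsto\Tr_{\cH_{k,2}}(\Pi Y\Pi)\otimes\proj{v_k}+(\one-\Pi)Y(\one-\Pi),
\]
recovers every pure state of this subspace, and hence every mixed one. Since $\cP=\cR_n\circ\Phi^n$, both codes are also codes for $\Phi^n$. For the classical code, apply Lemma \ref{lem:orth} to $\cR_n$. For the quantum code, apply $\cR_n$ before the reset.

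\smallskip
\emph{Upper bounds.} Let $n\geq d^2-1$. By \eqref{eq:blocks}, we can write $\cP(X)=0\oplus\bigoplus_k\cP_k(X)\otimes\rho_k$ with positive linear maps $\cP_k:\cL(\cH)\to\cL(\cH_{k,1})$. A state $\sigma$ \emph{reaches block $k$} if $\cP_k(\sigma)\neq0$. Every state reaches some block, because $\cP$ preserves the trace.

By Lemma \ref{lem:late}, the members of a classical code for $\Phi^n$ have pairwise orthogonal images under $\cP$, and hence under each $\cP_k$. The space $\cH_{k,1}$ has room for only $d_k$ pairwise orthogonal non-zero supports. Therefore
\begin{equation}\label{eq:count}
\text{at most $d_k$ members of a classical code for $\Phi^n$ reach block $k$.}
\end{equation}
In particular, such a code has at most $\sum_kd_k$ members.

Now let $\cC$ be a quantum code for $\Phi^n$ of dimension $D$, and choose a block $k$ reached by some unit vector of $\cC$. For $\psi\in\cC$ we have $\Tr\cP_k(\proj{\psi})=\langle\psi,E\psi\rangle$, where $E$ is a non-zero positive semi-definite operator on $\cC$. Take an orthonormal eigenbasis $e_1,\dots,e_D$ of $E$. Its Fourier transform
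\[
\psi_m=\frac1{\sqrt D}\sum_{j=1}^De^{2\pi\mathrm{i}jm/D}e_j\qquad(1\leq m\leq D)
\]
is an orthonormal basis of $\cC$ with $\langle\psi_m,E\psi_m\rangle=\Tr(E)/D>0$ for every $m$. So all $D$ of these vectors reach block $k$. They form a classical code by Lemma \ref{lem:orth}, and \eqref{eq:count} gives $D\leq d_k$.
\end{proof}

\begin{remark}
The same count handles hybrid codes. Let $n\geq d^2-1$, and let $\cC_1,\dots,\cC_r$ be quantum codes for $\Phi^n$ such that states from different codes have orthogonal outputs. Choose a block $f(j)$ and a basis for each $\cC_j$ as above. The union of these bases is a classical code, so $\sum_{j:f(j)=k}\dim\cC_j\leq d_k$ for every $k$. This is the packing condition in the converse half of \cite[Theorem 4.20]{SS}.
\end{remark}

\subsection{Characterization of eventually scrambling dQMS}

\begin{proof}[Proof of Theorem \ref{thm:char}]
By Theorem \ref{thm:main}, the dQMS is eventually c-scrambling exactly when $\sum_kd_k=1$, that is, when $\chi(\Phi)=\mathbb C\rho$ for a state $\rho$. In that case trace preservation forces $\Phi(\rho)=\rho$ and $\cP(X)=\Tr(X)\rho$, so Lemma \ref{lem:P}(a) gives mixing. Conversely, mixing gives $\cP(X)=\lim_j\Phi^{n_j}(X)=\Tr(X)\rho$, so $\chi(\Phi)=\mathbb C\rho$.

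Likewise, the dQMS is eventually q-scrambling exactly when every $d_k$ equals $1$. The equivalence of this with asymptotic entanglement breaking is due to Lami and Giovannetti \cite{LG}, and can be checked directly. By Lemma \ref{lem:P}(a), every limit point $\Psi$ of $(\Phi^n)_n$ has its range in $\chi(\Phi)$. If every $d_k$ equals $1$, then $\Psi(X)=\sum_kf_k(X)\rho_k$ with positive linear functionals $f_k$. So $\Psi$ is a measure-and-prepare channel and breaks entanglement. If some $d_k\geq2$, take an entangled state $\omega$ on $\mathbb C^2\otimes\cH_{k,1}$. Then $\mathrm{id}\otimes\cP$ fixes the entangled state $\omega\otimes\rho_k$, so the limit point $\cP$ is not entanglement breaking.
\end{proof}

\subsection{Bounds on scrambling times}

The example in Theorem \ref{thm:time} is the one used in \cite{SRD}, and its scrambling time is due to Akelbek and Kirkland \cite{AK}. We include a direct computation. For $m\geq2$, let $T_m$ be the channel on $\cL(\mathbb C^m)$ with Kraus operators
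\[
\kb{t-1}{t}\quad(2\leq t\leq m),\qquad
\tfrac1{\sqrt2}\kb{m}{1},\qquad
\tfrac1{\sqrt2}\kb{m-1}{1}.
\]
This is a classical timer that counts down to $1$ and then restarts at $m$ or at $m-1$. Call the second kind of restart a \emph{skip}. A run of $n$ steps that starts at $t$ and makes $s$ skips ends at $t-n-s$ modulo $m$. The value $s=0$ is always possible. The earliest skip is at step $t$, and the shortest gap between skips is $m-1$ steps. Hence a value $s\geq1$ is possible exactly when
\begin{equation}\label{eq:skips}
n\geq t+(s-1)(m-1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:time}]
By Theorem \ref{thm:main}, each capacity attains its minimum over $n$ at $n=d^2-1$. Lemma \ref{lem:orth} gives $Q_0^{(1)}\leq C_0^{(1)}$. The stated inequalities follow.

For the example, take $\Phi=T_d$. Its outputs at time $n\geq1$ are mixtures of the diagonal states $\Phi^n(\proj{t})$. So $C_0^{(1)}(\Phi^n)=0$ exactly when every two starting points $t<t+\delta$ admit runs of length $n$ with a common endpoint. The skip counts $s$ and $s'$ of these runs must satisfy $s'-s\equiv\delta\pmod d$. This forces $s'\geq\delta$ or $s\geq d-\delta$, and both $(s,s')=(0,\delta)$ and $(s,s')=(d-\delta,0)$ are solutions. By \eqref{eq:skips}, the slowest pair for a given $\delta$ has $t=d-\delta$, and
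\[
c(T_d)=1+\max_{1\leq\delta\leq d-1}\min\{\delta(d-1),\,(d-1-\delta)d\}.
\]
The first entry is at most $(d-1)^2/2$ when $\delta\leq(d-1)/2$, and the second is at most $(d-1)^2/2$ when $\delta\geq d/2$. At $\delta=\lfloor d/2\rfloor$ the minimum equals $\lfloor(d-1)^2/2\rfloor$. Thus
\[
c(T_d)=1+\lfloor(d-1)^2/2\rfloor=\lceil(d^2-2d+2)/2\rceil .\qedhere
\]
\end{proof}

\section{Auxiliary results}

\subsection{A quadratic quantum scrambling time}

\begin{proposition}\label{prop:quantum}
For every $m\geq2$, there is a channel $\Phi$ in dimension $d=2m$ with $q(\Phi)=m^2-m+1$.
\end{proposition}

\begin{proof}
Attach a qubit to the timer $T_m$ and rotate it by $U=\mathrm{diag}(1,e^{\mathrm{i}\pi/m})$ at every skip. That is, tensor the Kraus operator of the skip with $U$, and the others with $\one$. Put $N=m+(m-1)^2=m^2-m+1$.

If $n<N$, then by \eqref{eq:skips} a run of length $n$ from $m$ makes $s\leq m-1$ skips, so its endpoint determines $s$. Reading the timer, applying $U^{-s}$ and resetting the timer to $m$ recovers every state on $\ket{m}\otimes\mathbb C^2$. Hence $Q_0^{(1)}(\Phi^n)>0$.

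At time $N$, every starting point $t$ admits runs with $0$ skips and with $m$ skips, and these end at the same point $t'$. The Kraus operators of $\Phi^N$ thus include non-zero multiples of $\kb{t'}{t}\otimes\one$ and $\kb{t'}{t}\otimes\mathrm{diag}(1,-1)$. By \eqref{eq:overlap}, unit vectors $\psi,\varphi$ with orthogonal outputs satisfy
\[
\overline{\varphi_{t,0}}\,\psi_{t,0}\pm\overline{\varphi_{t,1}}\,\psi_{t,1}=0\qquad\text{for all $t$ and both signs.}
\]
So they have no non-zero coordinate in common. If a quantum code contained orthonormal vectors $\psi$ and $\varphi$, Lemma \ref{lem:orth} would give this property both to that pair and to the pair $(\psi\pm\varphi)/\sqrt2$, which is impossible. Hence $Q_0^{(1)}(\Phi^N)=0$.
\end{proof}

\subsection{Existence of the block decomposition}\label{sec:blocks}

We recall the standard argument for \eqref{eq:blocks}; see \cite{Lin,BNPV,Wolf}. It uses one textbook fact \cite[Section III.1]{Dav}. For a suitable orthogonal decomposition of the underlying space, a unital $*$-algebra of matrices has the form $\bigoplus_k\cL(\cH_{k,1})\otimes\one$, and its commutant is $\bigoplus_k\one\otimes\cL(\cH_{k,2})$.

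Let $\cP$ be as in Lemma \ref{lem:P}, and put $\cH_0=\ker\cP(\one)$. Since $\cP(X)\leq\|X\|\,\cP(\one)$ for $X\geq0$, all outputs of $\cP$ lie in $\cL(\cH_0^\perp)$. The restriction of $\cP$ to $\cL(\cH_0^\perp)$ is an idempotent channel with the same range, and this range contains a positive definite operator. By the same inequality, the restriction sends the identity to a positive definite operator. We may therefore assume that $\cH_0=0$ and $\sigma:=\cP(\one)>0$.

Let $L_i$ be Kraus operators of $\cP$, and let $\cA$ be the space of fixed points of the adjoint map $\cP^*(X)=\sum_iL_i^*XL_i$. This space is closed under $X\mapsto X^*$. For $X\in\cA$, expanding the commutators gives
\[
\sum_i[X,L_i]^*[X,L_i]=\cP^*(X^*X)-X^*X .
\]
The right side has zero trace against $\sigma=\cP(\sigma)>0$, so $X$ commutes with every $L_i$. Conversely, an operator commuting with every $L_i$ lies in $\cA$. Hence $\cA$ is a unital $*$-algebra, say $\cA=\bigoplus_k\cL(\cH_{k,1})\otimes\one$.

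Each $X\in\cA$ commutes with all $L_i$ and $L_i^*$, so $\cP(X)=X\sigma=\sigma X$. It follows that $\sigma=\bigoplus_k\one\otimes\sigma_k$ with $\sigma_k>0$, and that $\cA\sigma\subseteq\chi(\Phi)$. This inclusion is an equality, because $\dim\cA=\operatorname{rank}\cP^*=\operatorname{rank}\cP=\dim\chi(\Phi)$. We obtain \eqref{eq:blocks} with $\rho_k=\sigma_k/\Tr\sigma_k$. \qed

\end{document}
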